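\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\newcommand\Span{\mathop{\rm span}}
\newcommand\argmin{\mathop{\rm argmin}}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\renewcommand\a{\bm{a}}
\renewcommand\b{\bm{b}}
\renewcommand\d{\bm{d}}
\newcommand\e{\bm{e}}
\newcommand\g{\bm{g}}
\newcommand\p{\bm{p}}
\newcommand\q{\bm{q}}
\renewcommand\r{\bm{r}}
\renewcommand\u{\bm{u}}
\renewcommand\v{\bm{v}}
\newcommand\w{\bm{w}}
\newcommand\x{\bm{x}}
\newcommand\y{\bm{y}}
\newcommand\z{\bm{z}}
\newcommand\V{\bm{V}}
\newcommand\bz{\bm{0}}
\newcommand\eps{\epsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\square$\medskip}

\title{The functions on which conjugate gradient implements the idealized algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The idealized algorithm (IA) of Karimi and Vavasis minimizes a smooth strongly
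convex function by an iteration that refers to the unknown minimizer. They showed
that conjugate gradient (CG) nevertheless reproduces IA when the objective is
quadratic. On quadratics, CG also has mutually orthogonal gradients and terminates
finitely.

We show that these three properties extend well beyond quadratics and their
monotone rescalings. The unmodified Fletcher--Reeves method with exact line search
has all three on every smooth strongly convex infimal convolution of a quadratic
with a radial function. The plane-search form of CG has all three whenever the
convex conjugate of the objective is, up to a linear term, a function of $\g^T\g$
and one other quadratic form.

Our main result is the converse. Among real-analytic functions whose Hessian at the
minimizer has at least three distinct eigenvalues, each of the three properties by
itself characterizes these classes. In particular, agreement with IA for three
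iterations forces agreement on all iterations and finite termination.
\end{abstract}

\section{Conjugate gradient beyond quadratic functions}

This paper concerns two nonlinear versions of the conjugate gradient (CG) method of
Hestenes and Stiefel \cite{HS}. The Fletcher--Reeves method (FR) \cite{FR} keeps the
recurrence of CG and obtains the stepsize from an exact line search. The memory
gradient method (MG) of Miele and Cantrell \cite{MC} minimizes the objective over the
plane spanned by the current gradient and the previous step. Both reduce to CG on
quadratics. Throughout, $f:\R^n\to\R$ is smooth and strongly convex, meaning that for
some $L\ge\ell>0$ and all $\x,\y$,
$$\frac{\ell}{2}\|\y-\x\|^2\le f(\y)-f(\x)-\nabla f(\x)^T(\y-\x)\le\frac{L}{2}\|\y-\x\|^2.$$
Its minimizer is denoted $\x^*$.

Karimi and Vavasis \cite{KV} related CG to accelerated gradient and geometric descent
through an idealized algorithm (IA). Like MG, it searches a plane on each iteration,
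but it selects the plane by projecting $\x^*$ onto the previous one. They proved that
IA contracts a potential by the factor $1-\sqrt{\ell/L}$ per iteration, and that on a
quadratic CG finds the same planes without access to $\x^*$. Thus, if $f$ is quadratic
and its Hessian has $m$ distinct eigenvalues, FR and MG have the following properties
from every starting point:
\begin{enumerate}
\item the iterates are those of IA;
\item the gradients are mutually orthogonal, so the short recurrence is as good as
minimization over the span of all previous gradients; and
\item $\x_m=\x^*$.
\end{enumerate}
We ask for which other functions this happens.

It does not happen in general. Kuruzov, Dorofeev and Gasnikov \cite{KDG} recently
constructed functions on which MG needs order $(L/\ell)\log(1/\eps)$ iterations to
reduce the error by a factor $\eps$, far more than IA. Even a function that is
exactly quadratic near $\x^*$ need not give finite termination \cite{CW,Powell}. The
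hybrid methods of \cite{KV,KV2} cope with general functions by abandoning the CG step
when it makes too little progress.

The positive results known to us concern functions with ellipsoidal level sets.
Since MG depends only on level sets, it keeps the three properties on increasing
functions of a quadratic. Fried \cite{Fried}, Spedicato \cite{Spedicato} and Boland,
Kamgnia and Kowalik \cite{BKK} modified line-search methods so that they terminate on
such functions. Davidon \cite{Davidon} introduced conic functions, which require
algorithms of their own. We know of no converse theorem. For linear systems, the
analogous question of which matrices admit an optimal short recurrence was settled by
Faber and Manteuffel \cite{FM}.

Our answer is expressed through the convex conjugate of $f$.
Section~\ref{sec:MG} shows that MG has the three properties if the conjugate is, up to
a linear term, an arbitrary function of $\g^T\g$ and $\g^TC\g$ for a symmetric matrix
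$C$. Section~\ref{sec:FR} shows that FR has them, and also satisfies the Chebyshev
bound of linear CG, if
\begin{equation}
f(\x)=\min_{\u}\{q(\x-\u)+\psi(\|\u\|)\}
\label{eq:infconv}
\end{equation}
with $q$ a strongly convex quadratic and $\psi(\|\cdot\|)$ convex. The converse is
Theorem~\ref{thm:converse} in Section~\ref{sec:converse}. If $f$ is real-analytic and
$\nabla^2f(\x^*)$ has $m\ge3$ distinct eigenvalues, then any one of the three
properties places $f$ in the corresponding class. The proof linearizes the properties
at the minimizer in Section~\ref{sec:lin}. It then solves the linearized equations in
Section~\ref{sec:pole} by following them to complex starting points at which the
first CG step is infinite.

We close this section with two remarks on the origin of the arguments. The induction
in Theorem~\ref{thm:MG} follows the one used for quadratics in \cite{KV}, which rests
on Theorem~6:5 of \cite{HS}. The algebra that lets it survive for nonquadratic
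functions is related to the fact that a rational Krylov basis reduces a symmetric
matrix to diagonal-plus-semiseparable form; see Fasino \cite{Fasino}.

\section{Notation}

The conjugate of $f$ is $\varphi(\g)=\max_{\x}\{\g^T\x-f(\x)\}$. It is smooth and
strongly convex with parameters $1/L$ and $1/\ell$, and $\nabla\varphi$ is the inverse
of $\nabla f$. Given a symmetric matrix $C$, let
$$Q(\g)=\g^T\g,\qquad R(\g)=\g^TC\g.$$
We call $f$ {\em confocal} with matrix $C$ if $\varphi(\g)-\g^T\x^*$ depends on $\g$
only through $Q(\g)$ and $R(\g)$. We call $f$ a {\em radial envelope} with matrix $C$
if $\varphi(\g)-\g^T\x^*-R(\g)/2$ depends only on $Q(\g)$. Every radial envelope is
confocal.

All the algorithms commute with translations, so from now on we take $\x^*=\bz$ and
$f(\x^*)=0$. For a sequence of iterates we write
$$\g_k=\nabla f(\x_k),\qquad \mu_k=\g_k^T\x_k.$$
Thus $\mu_k>0$ unless $\x_k=\x^*$. An algorithm that reaches $\x^*$ stays there.

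\section{Preliminary lemmas}

The first lemma translates the definition of a confocal function into a statement
about gradients.

\begin{lemma}\label{lem:span}
Let $f$ be confocal with matrix $C$, and let $\g=\nabla f(\x)$.

(a) If $\mathcal K$ is a subspace invariant under $C$, then $\x\in\mathcal K$ if and
only if $\g\in\mathcal K$.

(b) There are scalars $\gamma,\theta$, depending on $\x$, such that
\begin{equation}
\x=\gamma C\g+\theta\g.
\label{eq:span}
\end{equation}
\end{lemma}

\begin{proof}
The orthogonal reflection $U$ with fixed space $\mathcal K$ commutes with $C$, so it
preserves $\varphi$. Hence $\nabla\varphi(U\g)=U\x$. Since $\nabla\varphi$ is
injective, $U\g=\g$ if and only if $U\x=\x$, which is (a).

If $\g$ and $C\g$ are independent, the level set of $(Q,R)$ through $\g$ is locally a
manifold with normal space $\Span\{\g,C\g\}$. As $\varphi$ is constant on it,
$\x=\nabla\varphi(\g)$ lies in that space. Otherwise apply (a) to $\Span\{\g\}$.
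\end{proof}

When $\gamma\neq0$ and $C+sI$ is invertible for $s=\theta/\gamma$, equation
\eqref{eq:span} says that the level set of $f$ is tangent at $\x$ to a quadric
$\x^T(C+sI)^{-1}\x={\rm const}$. Up to scaling, these quadrics form a confocal family,
which explains the name.

\begin{lemma}\label{lem:envelope}
(a) The function $f$ is a radial envelope if and only if it has the form
\eqref{eq:infconv}.

(b) If $f$ is a radial envelope with matrix $C$ and $\g\ne\bz$, then \eqref{eq:span}
holds with $\gamma=1$, and the eigenvalues of $C+\theta I$ lie in $[1/L,1/\ell]$.
\end{lemma}

\begin{proof}
The conjugate of \eqref{eq:infconv} is the sum of a quadratic and a radial function,
which gives one direction of (a). For the other, let $c$ be the least eigenvalue of
$C$ and $\b$ a unit eigenvector for it. Then
$$\varphi(\g)=\frac12\g^T\Big(C-cI+\frac1LI\Big)\g
+\Big[\varphi(\|\g\|\b)-\frac{\|\g\|^2}{2L}\Big].$$
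The first term is a strongly convex quadratic. The second is radial, and it is convex
because $t\mapsto\varphi(t\b)-t^2/(2L)$ is even and convex. Conjugating gives
\eqref{eq:infconv}.

For (b), the gradient of the radial function $\varphi-R/2$ is $\theta\g$, where
$\theta$ depends only on $\|\g\|$. If $C\b=c\b$ and $\|\b\|=\|\g\|$, then
$c+\theta=\b^T\nabla\varphi(\b)/\|\b\|^2$. This lies in $[1/L,1/\ell]$ because
$\nabla\varphi(\bz)=\bz$.
\end{proof}

For example, let $C$ be positive definite and not a multiple of $I$, and put
$$f(\x)=\min_{\|\u\|\le1}\Big\{\tfrac12(\x-\u)^TC^{-1}(\x-\u)+1-\sqrt{1-\|\u\|^2}\Big\}.$$
Its conjugate is $R/2+\sqrt{1+Q}-1$, so $f$ is an analytic radial envelope. It is not a
function of a quadratic, since the quartic term $-Q^2/8$ of $\varphi$ is not a multiple
of the square of the quadratic term $(R+Q)/2$. The confocal class is larger still. It
contains the conjugate of $R/2+\delta\,\Phi(Q,R)$ for every smooth $\Phi$ supported
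in a bounded set away from the origin and all small $\delta$.

\section{Relationship between MG and IA}
\label{sec:MG}

The idealized algorithm of \cite{KV} and the memory gradient method are as follows.
\begin{align*}
&\mbox{\bf Idealized Algorithm (IA)}\\
&\y_0:=\x_0\\
&\mbox{for }k:=0,1,2,\ldots\\
&\qquad\mathcal M_{k+1}:=\x_k+\Span\{\y_k-\x_k,\g_k\}\\
&\qquad\x_{k+1}:=\argmin\{f(\x):\x\in\mathcal M_{k+1}\}\\
&\qquad\y_{k+1}:=\argmin\{\|\y-\x^*\|:\y\in\mathcal M_{k+1}\}\\[2mm]
&\mbox{\bf Memory Gradient (MG)}\\
&\x_{-1}:=\x_0\\
&\mbox{for }k:=0,1,2,\ldots\\
&\qquad\x_{k+1}:=\argmin\{f(\x):\x\in\x_k+\Span\{\x_k-\x_{k-1},\g_k\}\}
\end{align*}

\begin{theorem}\label{thm:MG}
Let $f$ be confocal with a matrix $C$ that has $m$ distinct eigenvalues. Then for
every $\x_0$, MG and IA produce the same iterates $\x_k$, their gradients are mutually
orthogonal, and $\x_m=\x^*$.
\end{theorem}

\begin{proof}
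We analyze the method with full memory and then show that both algorithms reproduce
it. Let $\x_k$ minimize $f$ over $\mathcal V_k=\x_0+\Span\{\g_0,\ldots,\g_{k-1}\}$, and
let $\y_k$ be the point of $\mathcal V_k$ nearest to $\x^*=\bz$. The gradients are
mutually orthogonal, and
\begin{equation}
\g_k^T\x_j=\mu_k\qquad(j\le k).
\label{eq:lower}
\end{equation}
Let $N$ be the first index with $\g_N=\bz$. The components of $\x_0$ in the eigenspaces
of $C$ span an invariant subspace of dimension at most $m$. By
Lemma~\ref{lem:span}(a) it contains every $\x_k$ and $\g_k$, so $N\le m$.

For $k<N$ write $\x_k=\gamma_kC\g_k+\theta_k\g_k$. If $\gamma_k=0$, then
$\bz\in\mathcal V_{k+1}$ and $N=k+1$. Thus $\gamma_k\ne0$ for $k\le N-2$. For $j<k<N$,
orthogonality and \eqref{eq:lower} give
$$\g_j^T\x_k=\gamma_k\,\g_j^TC\g_k,\qquad \mu_k=\g_k^T\x_j=\gamma_j\,\g_k^TC\g_j.$$
The unknown scalars $\theta_j,\theta_k$ have dropped out. By the symmetry of $C$,
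\begin{equation}
\g_j^T\x_k=\gamma_k\mu_k/\gamma_j\qquad(j<k<N).
\label{eq:upper}
\end{equation}

Put $\d_k=\sum_{j\le k}\g_j/(\gamma_j\|\g_j\|^2)$ for $k\le N-2$, with $\d_{-1}=\bz$.
Let $\Pi_k$ be the orthogonal projector onto $\Span\{\g_0,\ldots,\g_{k-1}\}$. By
\eqref{eq:upper}, for $k<N$,
\begin{align}
\x_k-\y_k&=\Pi_k\x_k=\gamma_k\mu_k\d_{k-1},\label{eq:xy}\\
\e_k:=\x_k-\y_{k+1}&=\Pi_{k+1}\x_k=\gamma_k\mu_k\d_{k-1}+\mu_k\g_k/\|\g_k\|^2.
\label{eq:ek}
\end{align}
If $k\le N-2$, then $\e_k=\gamma_k\mu_k\d_k\ne\bz$ and
$$\x_{k+1}-\x_k=\Pi_{k+1}\x_{k+1}-\Pi_{k+1}\x_k=(\gamma_{k+1}\mu_{k+1}-\gamma_k\mu_k)\d_k.$$
This step is nonzero because $f$ decreases strictly. If $k=N-1$, then
$\x_{k+1}=\y_{k+1}=\bz$. In both cases $\x_{k+1}$ and $\y_{k+1}$ lie on the line
$\x_k+\Span\{\e_k\}$.

By \eqref{eq:xy} and \eqref{eq:ek}, $\e_k$ belongs to $\Span\{\y_k-\x_k,\g_k\}$. It also
belongs to $\Span\{\x_k-\x_{k-1},\g_k\}$, since $\x_k-\x_{k-1}$ is a nonzero multiple of
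$\d_{k-1}$ for $k\geq1$. Inductively, the set searched by either algorithm on iteration
$k$ lies in $\mathcal V_{k+1}$ and contains $\x_{k+1}$ and $\y_{k+1}$. These points are
optimal over $\mathcal V_{k+1}$, so they are optimal over the smaller set.
\end{proof}

Theorem~1 of \cite{KV} states that IA reduces
$\|\y_k-\x^*\|^2+2(f(\x_k)-f(\x^*))/\ell$ by at least the factor $1-\sqrt{\ell/L}$ on each
iteration $k\ge1$. On confocal functions, MG therefore attains this rate with no
knowledge of $\x^*$, $C$, $\ell$ or $L$.

\section{Relationship between FR and IA}
\label{sec:FR}

The Fletcher--Reeves method needs only a line search.
\begin{align*}
&\mbox{\bf Fletcher--Reeves (FR)}\\
&\p_1:=-\g_0\\
&\mbox{for }k:=1,2,\ldots\\
&\qquad\x_k:=\argmin\{f(\x):\x\in\x_{k-1}+\Span\{\p_k\}\}\\
&\qquad\p_{k+1}:=-\g_k+(\|\g_k\|^2/\|\g_{k-1}\|^2)\,\p_k
\end{align*}

\begin{theorem}\label{thm:FR}
Let $f$ be a radial envelope with a matrix $C$ that has $m$ distinct eigenvalues. Then
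for every $\x_0$, FR and IA produce the same iterates $\x_k$, their gradients are
mutually orthogonal, and $\x_m=\x^*$. Moreover,
\begin{equation}
f(\x_k)-f(\x^*)\le4\left(\frac{\sqrt L-\sqrt\ell}{\sqrt L+\sqrt\ell}\right)^{2k}
\g_0^T(\x_0-\x^*).
\label{eq:cheb}
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:envelope}(b), we may take $\gamma_k=1$ throughout the preceding proof.
Then $\e_k$ is a positive multiple of $\d_k=\sum_{j\le k}\g_j/\|\g_j\|^2$ for all $k<N$.
The FR recurrence gives $\p_{k+1}=-\|\g_k\|^2\d_k$, so by induction FR searches the line
$\x_k+\Span\{\e_k\}$ and finds $\x_{k+1}$. This proves the first three claims.

The subspace $\mathcal W=\Span\{\g_0,\ldots,\g_{N-1}\}$ contains every $\x_k$. It is
invariant under $C$ because $C\g_k=\x_k-\theta_k\g_k$. Define on $\mathcal W$ the
symmetric operator
$$\tilde C=C+\sum_{k<N}\theta_k\frac{\g_k\g_k^T}{\|\g_k\|^2}.$$
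It lies between $C+(\min_k\theta_k)I$ and $C+(\max_k\theta_k)I$, so its eigenvalues are
in $[1/L,1/\ell]$ by Lemma~\ref{lem:envelope}(b). Since $\tilde C\g_k=\x_k$, the
quadratic $\x^T\tilde C^{-1}\x/2$ has the same gradients as $f$ at the iterates. Hence
they are its linear CG iterates. Daniel's bound \cite{Daniel} for linear CG states that
$\mu_k=\x_k^T\tilde C^{-1}\x_k$ is at most $4\big((\sqrt L-\sqrt\ell)/(\sqrt
L+\sqrt\ell)\big)^{2k}\mu_0$. Finally, $f(\x_k)-f(\x^*)\le\mu_k$ by convexity.
\end{proof}

Consecutive gradients are orthogonal and the line search is exact, so the
Polak--Ribi\`ere, Hestenes--Stiefel and Hager--Zhang formulas give the same directions
as FR here. Theorem~\ref{thm:FR} applies to them as well.

\section{Linearization at the minimizer}
\label{sec:lin}

We now begin the proof of the converse. Let $f$ be real-analytic, let
$A=\nabla^2f(\x^*)$ have $m\ge3$ distinct eigenvalues, and put $C=A^{-1}$. The
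conjugate is also analytic, with Taylor series $R/2+\varphi_3+\varphi_4+\cdots$, where
$\varphi_i$ is homogeneous of degree $i$. The method is either MG or FR. We assume that
one fixed condition from the following list holds for all $\x_0$ near $\x^*$:
\begin{itemize}
\item[(I)] the iterates $\x_1,\x_2,\x_3$ agree with those of IA;
\item[(O)] the gradients are mutually orthogonal;
\item[(T)] $\x_m=\x^*$.
\end{itemize}

To treat the two methods together, consider a run that satisfies, for $0\le k<m$,
\begin{equation}
\x_{k+1}=\x_k-\tau_k\d_k,\qquad
\d_k=\d_{k-1}+\frac{\g_k}{\gamma_k\|\g_k\|^2},\qquad
\g_{k+1}^T\d_k=0,
\label{eq:run}
\end{equation}
with $\d_{-1}=\bz$ and $\gamma_0=1$. Here the $\gamma_k$ are simply coefficients of the
run. Define
\begin{align*}
S_k&=\|\d_k\|^2,&\rho_{jk}&=\g_j^T\x_k-\g_k^T\x_j,\\
\eps_k&=\g_k^T\g_{k+1},&c_k&=\d_{k-1}^T\x_k-\gamma_k\mu_kS_{k-1}.
\end{align*}
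Note that $c_0=\eps_0=0$. For FR every $\gamma_k$ is $1$, while for MG every $\eps_k$ is
$0$.

\begin{lemma}\label{lem:ident}
A run of the form \eqref{eq:run} satisfies
\begin{equation}
\d_k^T\x_{k+1}=c_k+\gamma_kS_k\,\g_k^T\x_{k+1}\qquad(0\le k<m),
\label{eq:id1}
\end{equation}
and, for $1\le k<m$,
\begin{align}
c_k-c_{k-1}&=S_{k-1}\big(\gamma_{k-1}\rho_{k-1,k}-(\gamma_k-\gamma_{k-1})\mu_k\big),
\label{eq:id2}\\
\rho_{k-1,k}+\rho_{k,k+1}-\rho_{k-1,k+1}
&=\tau_k\Big(\frac1{\gamma_{k-1}}-\frac1{\gamma_k}\Big)
+\frac{\tau_k\eps_{k-1}-\tau_{k-1}\eps_k}{\gamma_k\|\g_k\|^2}.
\label{eq:id3}
\end{align}
\end{lemma}

\begin{proof}
From \eqref{eq:run} we have $\g_k^T\d_k=1/\gamma_k$ and $\g_{k+1}^T\x_k=\mu_{k+1}$.
Therefore
\begin{equation}
\g_k^T\x_{k+1}=\mu_k-\tau_k/\gamma_k=\mu_{k+1}+\rho_{k,k+1}.
\label{eq:tau}
\end{equation}
Also $S_k-S_{k-1}=1/(\gamma_k^2\|\g_k\|^2)$, so $\d_k^T\x_k=c_k+\gamma_k\mu_kS_k$.
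Subtracting $\tau_kS_k$ and using \eqref{eq:tau} gives \eqref{eq:id1}. Substituting
\eqref{eq:id1} and \eqref{eq:tau}, with index $k-1$, into the definition of $c_k$ gives
\eqref{eq:id2}. Finally,
\begin{align*}
\g_{k-1}^T\x_{k+1}&=\mu_k+\rho_{k-1,k}
-\tau_k\Big(\frac1{\gamma_{k-1}}+\frac{\eps_{k-1}}{\gamma_k\|\g_k\|^2}\Big),\\
\g_{k+1}^T\x_{k-1}&=\mu_{k+1}-\frac{\tau_{k-1}\eps_k}{\gamma_k\|\g_k\|^2}.
\end{align*}
Subtracting these and eliminating $\mu_k-\mu_{k+1}$ by \eqref{eq:tau} gives
\eqref{eq:id3}.
\end{proof}

By a {\em linear run} we mean the CG run for $\x^TA\x/2$ whose initial gradient $\g_0$
has a nonzero component in every eigenspace. It ends after exactly $m$ steps and has the
form \eqref{eq:run}, with $\gamma_k=1$, $\eps_k=c_k=\rho_{jk}=0$, and $\tau_k$ equal to
$$\Delta_k:=\mu_k-\mu_{k+1}>0.$$
Given a polynomial $h$, define along a linear run
$$\eta_{jk}=\g_j^T\nabla h(\g_k)-\g_k^T\nabla h(\g_j),\qquad
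\sigma_k=\eta_{k-1,k}+\eta_{k,k+1}-\eta_{k-1,k+1}.$$
Let $\mathcal P$ be the set of polynomials in $Q$ and $R$ if the method is MG, and the set
of polynomials in $Q$ if it is FR. Let $K=1$ under condition (I), and $K=m-1$ under (O)
or (T).

\begin{lemma}\label{lem:lin}
Suppose that $\nu\ge3$ and $\varphi_3,\ldots,\varphi_{\nu-1}\in\mathcal P$, and let
$h=\varphi_\nu$. If the method is MG, then along every linear run
\begin{equation}
\sum_{k=1}^KS_{k-1}\Big(\eta_{k-1,k}-\frac{\mu_k}{\Delta_k}\sigma_k\Big)=0.
\label{eq:linMG}
\end{equation}
If the method is FR, then along every linear run
\begin{equation}
\sum_{k=1}^KS_{k-1}\eta_{k-1,k}=0
\qquad\mbox{and}\qquad
\sum_{k=1}^K\frac{\g_k^T\g_k}{\Delta_{k-1}\Delta_k}\sigma_k=0.
\label{eq:linFR}
\end{equation}
\end{lemma}

\begin{proof}
Fix a linear run. Let $\chi$ be a smooth radial function of compact support that equals
$1$ on an open ball containing $\g_0,\ldots,\g_m$. Put
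$E=\varphi-R/2-\sum_{3\le i<\nu}\varphi_i$ and
$$\varphi_{s,t}(\g)=\frac{R(\g)}2+\chi(\g)
\Big[\sum_{3\le i<\nu}t^{i-2}\varphi_i(\g)+s\,t^{-\nu}E(t\g)\Big].$$
This extends smoothly to $t=0$, where the bracket equals $s\,h(\g)$. For small $(s,t)$ it
is the conjugate of a smooth strongly convex function with minimizer $\bz$.

Apply the method to that function from the point with gradient $\g_0$. At $(s,t)=(0,0)$
we obtain the linear run. By the implicit function theorem, for small $(s,t)$ the first
$m$ steps have the form \eqref{eq:run} with $\tau_k,\gamma_k>0$, and they depend smoothly
on $(s,t)$.

The assumed condition holds for this run on two curves. When $s=0$, it holds by
Theorem~\ref{thm:MG} or~\ref{thm:FR}. When $s=t^{\nu-2}$ and $t>0$, the function
$\varphi_{s,t}(\g)$ equals $t^{-2}\varphi(t\g)$ near the gradients of the run. The run is
then a rescaled run for $f$ that starts near $\x^*$, so the condition holds by hypothesis.
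Consequently, if $D(s,t)$ is a smooth scalar function that vanishes whenever the condition
holds, the mean value theorem gives $\partial_sD(0,0)=0$. We denote this derivative by a
dot, and we claim that
\begin{equation}
\dot c_K=\dot\eps_K=0.
\label{eq:claim}
\end{equation}

Suppose (I) holds. The step $-\tau_1\d_1$ is parallel to $\mathcal M_2$ and has a nonzero
component along $\g_0$, so $\mathcal M_2=\x_1+\Span\{\g_0,\g_1\}$. Hence $\eps_1=0$. Next,
$\d_2\in\Span\{\y_2-\x_2,\g_2\}$, and removing components along $\g_2$ shows that
$\y_2-\x_2$ is a multiple of $\d_1$. So is $\x_1-\y_2$. This last vector is the projection
of $\x_1$ onto $\Span\{\g_0,\g_1\}$, which equals $\gamma_1\mu_1\d_1+(c_1/S_0)\d_0$. Thus
$c_1=0$, and \eqref{eq:claim} follows.

Suppose (O) or (T) holds. Then $\g_m^T\g_j=0$ for $j<m$, so $\dot\eps_{m-1}=0$. Since
$\g_m=\bz$ in the linear run, $\dot\g_m$ is orthogonal to $\g_0,\ldots,\g_{m-1}$. Their
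span is invariant under $C$, so $\dot\x_m=C\dot\g_m$ is also orthogonal to it.
Differentiating \eqref{eq:id1} with $k=m-1$ gives $\dot c_{m-1}=0$. This proves
\eqref{eq:claim}.

At $t=0$ we have $\x_k=C\g_k+s\nabla h(\g_k)$, so $\dot\rho_{jk}=\eta_{jk}$.
Differentiating \eqref{eq:id2} and \eqref{eq:id3} yields
\begin{align*}
\dot c_K&=\sum_{k=1}^KS_{k-1}\big(\eta_{k-1,k}-\mu_k(\dot\gamma_k-\dot\gamma_{k-1})\big),\\
\sigma_k&=\Delta_k(\dot\gamma_k-\dot\gamma_{k-1})
+\frac{\Delta_{k-1}\Delta_k}{\|\g_k\|^2}
\Big(\frac{\dot\eps_{k-1}}{\Delta_{k-1}}-\frac{\dot\eps_k}{\Delta_k}\Big).
\end{align*}
For MG all $\dot\eps_k$ vanish, and we obtain \eqref{eq:linMG}. For FR all $\dot\gamma_k$
vanish. The first line is then the first equation of \eqref{eq:linFR}, and the second
equation follows by telescoping.
\end{proof}

\section{Analysis of the linearized equations}
\label{sec:pole}

In this section $n=m\ge3$ and $A={\rm diag}(\lambda_1,\ldots,\lambda_m)$ with
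$0<\lambda_1<\cdots<\lambda_m$. All quantities in a linear run are rational functions of
$\g_0$, and we extend them to $\g_0\in\C^m$. Transposes are not conjugated. Rational
identities persist under this extension, including \eqref{eq:linMG}, \eqref{eq:linFR} and
\begin{equation}
\g_j^T\g_k=0\ \ (j\ne k),\qquad \g_j^TC\g_k=\mu_k\ \ (j\le k),\qquad
\g_k-\g_{k+1}=\Delta_kA\d_k.
\label{eq:cgfacts}
\end{equation}

Let $M_p=\g_0^TA^p\g_0$ and $H_k^{(p)}=\det(M_{p+i+j})_{i,j=0}^{k-1}$, with
$H_0^{(p)}=1$. We have $\g_k=P_k(A)\g_0$, where $P_k$ has degree $k$ and $P_k(0)=1$. Its
other coefficients solve the equations $\g_k^TA^i\g_0=0$, $0\le i<k$, whose determinant is
$H_k^{(1)}$. We use the classical formulas
\begin{equation}
\g_k^T\g_k=\frac{H_k^{(0)}H_{k+1}^{(0)}}{(H_k^{(1)})^2},\qquad
\mu_k=\frac{H_{k+1}^{(-1)}}{H_k^{(1)}},\qquad
\Delta_k=\frac{(H_{k+1}^{(0)})^2}{H_k^{(1)}H_{k+1}^{(1)}}.
\label{eq:hankel}
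\end{equation}
The first is the norm formula for orthogonal polynomials \cite[Chapter~2]{Szego}. The second
is a Schur complement, and the third follows from the second by Sylvester's determinant
identity.

The first step has length $M_0/M_1$, which becomes infinite on the quadric
$$Z=\{\g_0\in\C^m:M_1=0\}.$$
This quadric is irreducible because $m\ge3$. Call a point of $Z$ {\em generic} if
$H_k^{(p)}\ne0$ there for all $1\le k\le m$ and $p\in\{-1,0,1\}$ other than
$H_1^{(1)}=M_1$. The next lemma shows that at a generic point only the first iterate is
affected. Define
$$\V=\g_2,\qquad \V'=A\Big(\g_2+\frac{\g_2^T\g_2}{M_0}\g_0\Big).$$

\begin{lemma}\label{lem:pole}
Generic points are dense in $Z$. Let $\g_0$ tend to a generic point along a curve on which
$M_1=\zeta\to0$.

(a) The quantities $\g_k$ and $\mu_k$ for $k\ne1$, and all the $S_k$, have finite limits.
The quantities $\g_k^T\g_k$ and $\Delta_k$ for $2\le k<m$, and also $\mu_2$ and $S_0$, have
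finite nonzero limits. Moreover, $S_1-S_0=O(\zeta^2)$.

(b) $\zeta\g_1\to-M_0A\g_0$, and each of $\zeta\mu_1$, $\zeta\Delta_1$, $-\zeta\Delta_0$
tends to $-M_0^2$.

(c) $(\g_2-\g_3)/\Delta_2\to\V'/(\g_2^T\g_2)$.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $H_k^{(p)}$ is a nonzero form of degree $k$ in the squares of
the entries of $\g_0$, and it has degree at most one in each square. The form $M_1$ is linear
in these squares and involves all of them. If $H_k^{(p)}$ vanished on $Z$, it would be
divisible by $M_1$, and the quotient would have degree zero in every square. This forces
$k=p=1$. Density now follows from the irreducibility of $Z$.

Part (a) follows from \eqref{eq:hankel} and $S_k=\sum_{j\le k}1/(\g_j^T\g_j)$. Part (b)
follows from $\g_1=\g_0-(M_0/\zeta)A\g_0$ and $\Delta_0=M_0^2/\zeta$, since $\mu_0$ and
$\mu_2$ stay bounded. For (c), use \eqref{eq:cgfacts} and
$\g_1/(\g_1^T\g_1)=O(\zeta)$.
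\end{proof}

We also need the nonzero points of $Z$ that are supported on two coordinates $i,j$. At such a
point $M_0$, $M_2$ and $H_2^{(1)}$ are nonzero, so $P_2$, $\mu_2$, $\V$ and $\V'$ are
holomorphic nearby. At the point itself,
\begin{equation}
P_2(\lambda)=(1-\lambda/\lambda_i)(1-\lambda/\lambda_j),\qquad \g_2=\bz,\qquad\mu_2=0.
\label{eq:twopoint}
\end{equation}
Below, a term $cQ^{e/2}$ is understood to have $c=0$ when $e$ is odd.

\begin{lemma}\label{lem:cone}
Let $\tilde h$ be a homogeneous polynomial of degree $e$. Suppose that
$\nabla\tilde h(A\g_0)^T\V=0$ at all generic points of $Z$, or that the same holds with
$\V'$. Then $\tilde h-cQ^{e/2}$ is divisible by $R$ for some constant $c$.
\end{lemma}

\begin{proof}
Use the variable $\z=A\g_0$, which maps $Z$ onto the cone $R(\z)=0$. The vectors $\g_2$ and
$\g_3$ are orthogonal to $A\g_0$ and $\g_0$. By Lemma~\ref{lem:pole}(c), $\V$ and $\V'$ are
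therefore orthogonal to $\z$ and $C\z$ on the cone.

Take a nonzero point $\z^\circ$ of the cone supported on the first two coordinates. Near
$\z^\circ$, the equations $R=0$ and $Q=Q(\z^\circ)\neq0$ define a complex manifold $\Sigma$
with coordinates $z_3,\ldots,z_m$. Both $\V$ and $\V'$ are holomorphic vector fields tangent
to $\Sigma$. By \eqref{eq:twopoint}, their linear parts at $\z^\circ$ have the form
$\sum_{i\ge3}b_iz_i\,\partial/\partial z_i$, where $b_i=P_2(\lambda_i)/\lambda_i$ and
$b_i=P_2(\lambda_i)$ respectively. All the $b_i$ are positive, so this operator multiplies
each nonconstant monomial by a positive number.

By density and continuity, the restriction of $\tilde h$ to $\Sigma$ is annihilated by the
vector field. Its lowest nonconstant Taylor term would be annihilated by the linear part,
which is impossible. Hence $\tilde h$ is constant on $\Sigma$ near $\z^\circ$. By homogeneity,
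$\tilde h^2=c^2Q^e$ on an open subset of the cone, and by irreducibility on all of it.

If $e$ is even, the irreducible polynomial $R$ divides one of $\tilde h\pm cQ^{e/2}$. Suppose
$e$ is odd. Since $m\ge3$, there is a nonzero $\z$ with $Q(\z)=R(\z)=0$. It is not an
eigenvector of $C$, so $Q$ has a simple zero along some curve in the cone through $\z$. An odd
power of $Q$ cannot be a square on that curve. Therefore $c=0$, and $R$ divides $\tilde h$.
\end{proof}

We can now solve the linearized equations. In the next two lemmas, $h$ is a homogeneous
polynomial of degree $\nu\ge3$ and $K\in\{1,m-1\}$. Limits are taken as in
Lemma~\ref{lem:pole}, and $\r=\nabla h(\g_1)$.

\begin{lemma}\label{lem:solveMG}
If \eqref{eq:linMG} holds along every linear run, then $h$ is a polynomial in $Q$ and $R$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:linMG} can be written as
\begin{equation}
\sum_{k=1}^KS_{k-1}\big(\nabla h(\g_{k-1})^T\u_k+\nabla h(\g_k)^T\v_k
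+\nabla h(\g_{k+1})^T\w_k\big)=0,
\label{eq:uvw}
\end{equation}
where
$$\u_k=\frac{\mu_{k+1}\g_k-\mu_k\g_{k+1}}{\Delta_k},\quad
\v_k=\frac{\mu_k\g_{k+1}-\mu_{k+1}\g_{k-1}}{\Delta_k},\quad
\w_k=\frac{\mu_k(\g_{k-1}-\g_k)}{\Delta_k}.$$
By \eqref{eq:cgfacts}, the vector paired with $\nabla h(\g_j)$ is always orthogonal to $\g_j$
and $C\g_j$. Thus $Q$ and $R$ behave as constants under the derivatives in \eqref{eq:uvw}.

Suppose $h$ is not a polynomial in $Q$ and $R$. Repeatedly subtracting a term $cQ^{e/2}$ and
extracting a factor $R$, we can write $h$ as a polynomial in $Q,R$ plus $R^j\tilde h$. Here
$\tilde h$ is homogeneous of degree $e=\nu-2j\ge1$, and no $\tilde h-cQ^{e/2}$ is divisible by
$R$. We may assume $h=R^j\tilde h$.

By Lemma~\ref{lem:pole}, all the vectors $\u_k,\v_k,\w_k$ are $O(1/\zeta)$, and
$\nabla h(\g_k)$ is bounded for $k\ne1$. Hence \eqref{eq:uvw} gives $\r^T\q=O(1/\zeta)$, where
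$\q=\v_1$ if $K=1$ and $\q=\v_1+(S_1/S_0)\u_2$ if $K\ge2$. In the limit,
\begin{equation}
\v_1\to\g_2=\V,\qquad
\g_2+\u_2=\frac{\mu_2(\g_2-\g_3)}{\Delta_2}\to\frac{\mu_2}{\g_2^T\g_2}\V'.
\label{eq:limits}
\end{equation}
So $\q$ tends to a nonzero multiple of $\V$ or $\V'$. On the other hand,
$\r^T\q=\mu_1^j\,\nabla\tilde h(\g_1)^T\q$. If $j+e\ge3$, we multiply by $\zeta^{j+e-1}$ and
let $\zeta\to0$. This yields the hypothesis of Lemma~\ref{lem:cone}, whose conclusion
contradicts the choice of $\tilde h$.

Since $2j+e\ge3$ and $e\ge1$, the only remaining case is $j=e=1$. Then $h=R\,\a^T\g$ with
$\a\ne\bz$. We have $\mu_{k-1}\u_k+\mu_k\v_k+\mu_{k+1}\w_k=\Delta_{k-1}\u_k$, so
\eqref{eq:uvw} becomes
$$\sum_{k=1}^KS_{k-1}\Delta_{k-1}\,\a^T\u_k=0.$$
Each $\u_k$ is bounded, and $\u_1\to\mu_2A\g_0/M_0-\g_2$. Multiplying by $\zeta$, we find
that $\a^T\u_1\to0$ if $K=1$, and that $\a^T(\u_1-\u_2)\to0$ if $K\ge2$. By
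\eqref{eq:limits}, $\u_1-\u_2\to-\mu_2A\g_2/(\g_2^T\g_2)$. Thus $\a^TP(A)\g_0=0$ at generic
points of $Z$, where $P(\lambda)$ is $P_2(\lambda)-\mu_2\lambda/M_0$ in the first case and
$\lambda P_2(\lambda)$ in the second.

The coefficients of $P$ do not change when the sign of an entry of $\g_0$ is reversed. At a
generic point all entries are nonzero, because $H_m^{(0)}\neq0$. It follows that
$a_iP(\lambda_i)=0$ for each $i$. Now let $\g_0$ approach a point of $Z$ supported on two
coordinates other than $i$. There $P(\lambda_i)\ne0$ by \eqref{eq:twopoint}. Hence $\a=\bz$,
a contradiction.
\end{proof}

\begin{lemma}\label{lem:solveFR}
If \eqref{eq:linFR} holds along every linear run, then $h=cQ^{\nu/2}$ for some constant $c$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pole}, $\eta_{jk}$ is bounded when $j,k\ne1$, and
$\eta_{k1}=-\eta_{1k}=\r^T\g_k+O(1/\zeta)$ when $k\ne1$. We first derive two estimates,
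\begin{equation}
\r^T\p=O(1/\zeta),\qquad\r^T\q=O(1/\zeta).
\label{eq:two}
\end{equation}
Here $\p$ is $\g_0$ or $\g_0-(S_1/S_0)\g_2$, and $\q$ tends to a nonzero multiple of $\V$ or
$\V'$.

If $K=1$, then \eqref{eq:linFR} says that $\eta_{01}=0$ and $\eta_{12}=\eta_{02}$. So
\eqref{eq:two} holds with $\p=\g_0$ and $\q=\g_2$.

If $K\ge2$, the first equation of \eqref{eq:linFR} gives $S_0\eta_{01}+S_1\eta_{12}=O(1)$.
This is the first estimate, with $\p=\g_0-(S_1/S_0)\g_2$. It also gives
$\sigma_1=O(\zeta^2)\eta_{12}+O(1)$. In the second equation of \eqref{eq:linFR}, the
coefficient of $\sigma_1$ is bounded, the coefficient of $\sigma_2$ has exact order $\zeta$,
and the remaining terms are bounded. Therefore $\sigma_2+O(\zeta)\eta_{12}=O(1/\zeta)$. Since
$\sigma_2=\r^T(\g_3-\g_2)+O(1/\zeta)$, the second estimate holds with
$\q=\g_2-\g_3+O(\zeta)$.

Multiply the second estimate in \eqref{eq:two} by $\zeta^{\nu-1}$ and let $\zeta\to0$. By
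Lemma~\ref{lem:cone}, $h-cQ^{\nu/2}$ is divisible by $R$ for some $c$. Suppose it is nonzero,
and write it as $R^j\tilde h$, where $j\ge1$ and $\tilde h$ is not divisible by $R$. Let $e$ be
the degree of $\tilde h$. Because $\g_1^T\p=0$,
$$\r^T\p=2j\mu_1^{j-1}\tilde h(\g_1)\,\g_1^TC\p+\mu_1^j\,\nabla\tilde h(\g_1)^T\p,$$
and $\g_1^TC\p=\mu_1+O(1)$ by \eqref{eq:cgfacts}. Choose a generic point at which$\tilde h(A\g_0)\ne0$. The first term then has a pole of exact order $j+e$, and the second has
a pole of order at most $j+e-1$. But $2j+e\ge3$ implies $j+e\ge2$, which contradicts
\eqref{eq:two}.
\end{proof}

\section{The converse theorem}
\label{sec:converse}

\begin{theorem}\label{thm:converse}
Let $f$ be smooth, strongly convex and real-analytic, and suppose that
$A=\nabla^2f(\x^*)$ has $m\ge3$ distinct eigenvalues. For MG, the following are equivalent.

(a) From every starting point, the iterates are those of IA.

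(b) From every starting point, the gradients are mutually orthogonal.

(c) From every starting point, $\x_m=\x^*$.

(d) One of (I), (O), (T) holds throughout a neighborhood of $\x^*$.

(e) The function $f$ is confocal with matrix $A^{-1}$.

\noindent The same equivalences hold for FR, with ``a radial envelope'' in place of
``confocal.''
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:MG} and~\ref{thm:FR}, (e) implies (a), (b) and (c). Each of these implies
(d). Assume (d). We show by induction that $\varphi_\nu\in\mathcal P$ for every $\nu\ge3$. Given
this for lower degrees, Lemma~\ref{lem:lin} applies to $h=\varphi_\nu$.

Choose a unit vector $\b_i$ in each eigenspace of $A$. A linear run that starts in
$\Span\{\b_1,\ldots,\b_m\}$ stays there, and the numbers $\eta_{jk}$ involve only the
restriction of $h$ to this subspace. By Lemma~\ref{lem:solveMG} or~\ref{lem:solveFR}, the
restriction equals $\Phi(Q,R)$ for a polynomial $\Phi$, which does not involve $R$ in the case
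of FR. Taking real parts, we may assume that $\Phi$ is real.

The polynomial $\Phi$ is determined by the values of $h$ on the span of any two of the $\b_i$.
Since $m\ge3$, it does not change when one $\b_i$ is replaced. It is therefore independent of
all the choices. Every vector lies in one of these subspaces, so $h\in\mathcal P$. This
completes the induction.

It remains to pass from the Taylor series to $\R^n$. For FR, the function $\varphi-R/2$ is
invariant under every orthogonal matrix near $\bz$. By analyticity it is invariant everywhere,
which is (e).

For MG, analytic continuation gives two facts on all of $\R^n$. First, $\varphi$ is invariant
under every orthogonal matrix that commutes with $C$. Second, the $3\times3$ minors of
$[\nabla\varphi(\g),\g,C\g]$ vanish. Let $\omega_i$ be the squared norm of the component of $\g$
in the $i$th eigenspace. By the first fact, $\varphi$ is a continuous function of
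$\omega\in\R^m_+$. By the second, it is constant along each segment of the open orthant on which
$Q=\sum_i\omega_i$ and $R=\sum_i\omega_i/\lambda_i$ are constant. A level set of $(Q,R)$ in
$\R^m_+$ is convex, and it is either a single point or the closure of its intersection with the
open orthant. Hence $\varphi$ is constant on it, which is (e).
\end{proof}

In particular, if $f$ is analytic, $n\ge3$, and $\nabla^2f(\x^*)$ has simple eigenvalues, then FR
terminates in $n$ steps from every starting point if and only if $f$ has the form
\eqref{eq:infconv}.

We now discuss the hypotheses. The assumption $m\ge3$ cannot be dropped for MG. For $n\ge2$, let
$$f(\x)=\|\x\|^2+x_n^2+\sin x_n-x_n,$$
for which $m=2$. The iterates stay in a plane containing $\x_0$ and the last coordinate axis, and
MG and IA both reach $\x^*=\bz$ within two steps. Yet $f$ is not confocal, because confocal
functions are even.

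Analyticity was needed only to pass from the Taylor series to $\R^n$. If $f$ is merely $C^\infty$,
the proof still shows that every term $\varphi_\nu$ belongs to $\mathcal P$.

For the Polak--Ribi\`ere formula, either (a) or (b) makes consecutive gradients orthogonal, and
the method then coincides with FR. Thus (a) and (b) characterize radial envelopes for that
formula too. We have not shown that (c) does.

\section{Conclusions}

The agreement between CG and the idealized algorithm holds on an infinite-dimensional class of
functions. On that class, the nonlinearity enters each iterate only through two scalars. One of
them is removed by the orthogonality of the gradients. The other is absorbed by the plane search
of MG, and FR succeeds when it is constant. For analytic functions with at least three distinct
Hessian eigenvalues at the minimizer, no other mechanism produces agreement with IA, orthogonal
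gradients, or termination in $m$ steps. The following questions remain open.
\begin{itemize}
\item Without analyticity, does agreement with IA still force the pointwise relation
\eqref{eq:span}?
\item Which functions have the three properties when the Hessian at the minimizer has only one
or two distinct eigenvalues?
\item Does termination in $m$ steps characterize radial envelopes for the Polak--Ribi\`ere
method?
\end{itemize}

\end{document}
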